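\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times,fullpage,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\rng}{\mathrm{rng}}
\newcommand{\1}{\mathbf{1}}

\title{Deciding Whether the Hypergraph Heat Equation Finds a Cheeger Cut from a Given Vertex Is EXP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat equation of the nonlinear hypergraph Laplacian has been proposed as a way to find Cheeger cuts: diffuse heat from a vertex, wait, and take the best sweep set.
Its analysis needs a nondegeneracy condition and a sufficiently long waiting time.

We show that deciding whether this method eventually succeeds from a given vertex is EXP-hard, and hence unconditionally impossible in polynomial time.
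This holds for $n$-vertex hypergraphs with hyperedges of size at most three (loops allowed), polynomially bounded integer weights, and polynomially small conductance.
It also holds under the promise that either the method eventually finds a $2$-approximate minimum conductance cut, or every sweep set at every time $t\ge1$ has conductance at least $1/10$.
In the first case, the waiting time can be $2^{n^{\Omega(1)}}$.
Both behaviors persist on an exponentially small neighborhood of the initial vector.
\end{abstract}

\section{Introduction}

Spectral clustering looks for a set with a small boundary by examining a slowly decaying mode of a diffusion.
Let $G=(V,E,w)$ be a connected weighted hypergraph with $n$ vertices.
We write $d_G(v)=\sum_{e\ni v}w(e)$, $D=\mathrm{diag}(d_G)$, and $\vol(S)=\sum_{v\in S}d_G(v)$.
A hyperedge of size one, called a \emph{loop}, contributes only to the degree.
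The \emph{conductance} of $\emptyset\subsetneq S\subsetneq V$ is
\[
 \phi_G(S)=\frac{\sum\{w(e)\mid e\text{ meets both }S\text{ and }V\setminus S\}}{\min\{\vol(S),\vol(V\setminus S)\}},
\]
and $\phi_G$ is its minimum over $S$.
A set of conductance $O(\sqrt{\phi_G})$ is a \emph{Cheeger cut}.

The normalized Laplacian $\mathcal{L}_G$ of a hypergraph~\cite{Louis,CLTZ,Yoshida19} is nonlinear and multi-valued.
Its \emph{heat equation} is $d\bm\rho_t/dt\in-\mathcal{L}_G(\bm\rho_t)$ with $\bm\rho_0=\bm s$.
In terms of the density $\bm\mu_t=D^{-1}\bm\rho_t$, it reads
\begin{equation}\label{eq:HE}
 D\frac{d\bm\mu_t}{dt}\in-\partial Q(\bm\mu_t),\qquad
 Q(\bm\mu)=\frac12\sum_{e\in E}w(e)\Bigl(\max_{u\in e}\bm\mu(u)-\min_{u\in e}\bm\mu(u)\Bigr)^2. \tag{HE}
\end{equation}
A \emph{sweep set} of $\bm\mu$ is a nonempty proper prefix or suffix of the vertices sorted by $\bm\mu$, with ties broken in any way.
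It is a \emph{threshold set} if it separates no tied vertices.

Ikeda, Miyauchi, Takai, and Yoshida~\cite{IMTY} proposed the following algorithm.
Choose any vertex $v$, solve the heat equation from the unit mass $\bm\pi_v$ at $v$, and return the best threshold set seen during a time window that begins at $T$.
They bound the conductance of the output by $O(\sqrt{\phi_Gh_v(T)})$, provided that $\bm\rho_T$ is not orthogonal to the second eigenvector of a graph that represents $\mathcal{L}_G$ at time $T$.
They argue that the factor $h_v(T)$ is close to one for large $T$.
This leaves two questions: Can we recognize the inputs on which the algorithm succeeds, and how large must $T$ be?

For usual graphs, both questions are answered by linear algebra.
If the initial density has a component of relative size $\zeta$ along the second eigenvector, with eigenvalue $\lambda_G$, then the Rayleigh quotient at time $t$ is at most $\lambda_G+t^{-1}\log(1/\zeta)$.
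Hence, with polynomially bounded integer weights, even an exponentially small random perturbation of $\bm\pi_v$ yields a Cheeger cut after polynomial time with high probability.
We show that hyperedges of size three change the answer to both questions.

\begin{thm}\label{thm:main}
Fix a language $\mathsf L\in\mathrm{EXP}$ and a constant $c\ge1$.
Given a word $\omega$ of length $k$, we can compute in polynomial time a connected hypergraph $G$ on $n\ge k$ vertices, a vertex $v$, and a number $\zeta=2^{-\poly(n)}$ with the following properties.
The hyperedges have size at most three, the weights are positive integers bounded by $\poly(n)$, and $\phi_G\le n^{-c}$.
For every initial vector $\bm s$ with $\|\bm s-\bm\pi_v\|_1\le\zeta$:
\begin{enumerate}
\item[(i)] If $\omega\notin\mathsf L$, then for all $t\ge1$, every sweep set of $\bm\mu_t$ has conductance at least $1/10$. Moreover, some two vertices exchange their order in $\bm\mu_t$ at least $2^k$ times.
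\item[(ii)] If $\omega\in\mathsf L$, then for $1\le t\le2^k$, every sweep set of $\bm\mu_t$ has conductance at least $1/10$. However, for all sufficiently large $t$, some threshold set of $\bm\mu_t$ has conductance at most $2\phi_G$.
\end{enumerate}
\end{thm}

As $\mathrm P\ne\mathrm{EXP}$, we obtain the following without any complexity assumption.

\begin{cor}\label{cor:hard}
For hypergraphs as in Theorem~\ref{thm:main} and a given vertex $v$, it is EXP-hard to distinguish between cases (i) and (ii).
In particular, no condition on $(G,v)$ that can be checked in polynomial time characterizes when the heat equation started from $\bm\pi_v$ eventually yields a Cheeger cut.
\end{cor}

The analysis in~\cite{IMTY} divides time into intervals on which the solution follows the linear heat equation of a graph.
On such an interval, the difference of two coordinates is a sum of at most $n$ real exponentials, and so changes sign fewer than $n$ times.
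Taking $\mathsf L$ to be the set of all words, and then the empty set, gives the following.

\begin{cor}\label{cor:time}
There are hypergraphs as in Theorem~\ref{thm:main} on which the heat equation started from $\bm\pi_v$ eventually yields a Cheeger cut, but yields none for $1\le t\le2^{n^{\Omega(1)}}$.
There are also such hypergraphs on which the solution cannot be divided into fewer than $2^{n^{\Omega(1)}}$ graph heat flows.
\end{cor}

\subsection{Scope of the result}

Theorem~\ref{thm:main} concerns the dynamics, not the conductance problem.
The sparse cut in our instances is easy to find by other means.
The starting vertex is part of the input, and we make no claim about the best starting vertex, about larger perturbations, or about perturbations of the weights.
We do not prove a matching upper bound on the complexity.
The construction relies on the nondifferentiability of $Q$, and does not apply to the heat equation on directed graphs.

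\subsection{Sketch of proof}

The heat equation is a contracting gradient flow, and we have only polynomially many vertices.
To simulate exponential time, and hence exponential space, we must store exponentially many bits in a few real numbers and operate on them without any error.

Ties make this possible.
A hyperedge $\{i,j,r\}$ in which $r$ is much hotter than the other two vertices acts as the edge $ir$ together with a rigid constraint $\bm\mu(i)\le\bm\mu(j)$.
We store a number as the difference between the values of two twin vertices.
When two pairs of twins are pressed against each other, their differences are averaged in finite time.
The result is exact, regardless of the timing and the strength of the push.
Such operations suffice to simulate a Turing machine.

The pushes come from a clock, which only needs to be approximately right.
It folds a slow ramp into exponentially many pulses.
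The clock requires exponentially different masses and couplings, which we realize by chains with small integer coefficients.
Adding a complete graph makes all edge weights nonnegative, and only rescales the solution.

Finally, the hypergraph has a sparse cut between two heavy parts.
Two further hyperedges act as friction, and reset the imbalance across this cut to exactly zero shortly after the start.
The imbalance is excited again if and only if the machine accepts.
It then becomes dominant, because it decays more slowly than everything else.

\subsection{Related work}

The hypergraph diffusion was introduced in~\cite{Louis,CLTZ}, and its solutions were constructed in~\cite{CTWZ,IMTY}.
Bungert and Burger~\cite{BB} showed that asymptotic profiles of homogeneous gradient flows are nonlinear eigenvectors.
Fast algorithms are known for resolvents and a discrete-time diffusion~\cite{ACDOT}, and for Laplacian systems~\cite{Yoshida26}.
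These results do not determine which eigenvector the flow selects.
For hyperedges of size at most $r$, semidefinite programming finds a set of conductance $O(\sqrt{\phi_G\log r})$~\cite{CLTZ,LTW}.
The hardness results in~\cite{CLTZ} assume the small set expansion hypothesis, and do not obstruct Cheeger cuts for $r=3$.

The closest earlier result that we know of is by \v{S}\'ima and Orponen~\cite{SO}.
They simulated space-bounded computation by continuous-time symmetric Hopfield networks with exponentially large weights.
The idea of driving a computation in a gradient system by an internal clock is theirs.
Geometrically decreasing weights are used to suppress feedback there and in~\cite{FGHS}.
Our encoding of stacks is that of Siegelmann and Sontag~\cite{SS}, and repeated folding is a standard way to produce many oscillations (see~\cite{Telgarsky}).
The hardness of predicting a particular algorithm has been studied for the simplex method~\cite{FS}.

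\subsection{Organization}

Section~\ref{sec:pre} collects basic facts.
We construct the hypergraph in Section~\ref{sec:con} and analyze its heat equation in Section~\ref{sec:prop}.
Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}.
Three auxiliary lemmas are proved in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and $\1_i$ for a standard basis vector.
We set $y^+=\max\{y,0\}$ and $\clip(y)=\max\{-1,\min\{y,1\}\}$.
The maximum of a list minus its minimum is denoted by $\rng$.
The letter $C$ denotes absolute constants.
Relations involving derivatives are meant almost everywhere.

We consider functions that are the sum of a finite convex function and a quadratic form.
The subdifferential of such a function is the sum of the two subdifferentials.
We use the following standard facts~\cite[Chapter~III]{Brezis}.
Equation~\eqref{eq:HE} has a unique Lipschitz solution for each initial vector, and the distance between two solutions in the norm $(\bm\mu^\top D\bm\mu)^{1/2}$ does not increase.
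Along a locally Lipschitz curve $x$, we have $\Psi(x)'=\langle\bm g,x'\rangle$ for every $\bm g\in\partial\Psi(x)$.

Suppose that $\cE$ is positively homogeneous of degree two and that $x'\in-\partial\cE(x)$ with respect to some inner product.
Then $\cE'=-\|x'\|^2$ and $\langle x,x'\rangle=-2\cE$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ray}
 \cE\text{ and }R:=2\cE/\|x\|^2\text{ are non-increasing, and }(\log\|x\|)'=-R.
\end{equation}

\section{Construction of the Hypergraph}\label{sec:con}

We fix $\mathsf L$, $c$, and $\omega$.
Lemmas~\ref{lem:program}, \ref{lem:clock}, and~\ref{lem:link} are proved in Appendix~\ref{sec:app}.

\subsection{Register programs}

A \emph{register} $a$ holds a real number $\xi_a$, and is either \emph{left} or \emph{right}.
Some right registers are \emph{one-way}, and hold only nonnegative numbers.
There are four kinds of instructions:
\begin{itemize}
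\itemsep=0pt
\item $\mathrm{erase}(a)$ sets $\xi_a$ to zero.
\item $\mathrm{load}(a)$, for $a$ left with $\xi_a=0$, sets $\xi_a$ to an unspecified positive number.
\item $\mathrm{mix}_\pm(a,b)$, for $a$ left and $b$ right but not one-way, sets both $\xi_a$ and $\pm\xi_b$ to $(\xi_a\pm\xi_b)/2$.
\item $\mathrm{rect}(a,b)$, for $a$ left and $b$ one-way with $\xi_b=0$, sets both $\xi_a$ and $\xi_b$ to $\xi_a^+/2$.
\end{itemize}
A \emph{program} erases all registers, loads one register, and then repeats a list of erase, mix, and rect instructions, called the \emph{body}, $K$ times.
No pair $(a,b)$ may occur in two instructions of the body.

\begin{lem}\label{lem:program}
In polynomial time, we can compute a program in which $K\ge2^k$ is a power of two given in binary, and which has the following property.
There is a one-way register $o$ that occurs in the body only once, in an instruction $\mathrm{rect}(a,o)$.
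If $\omega\notin\mathsf L$, this instruction is always executed with $\xi_a=0$.
If $\omega\in\mathsf L$, it is at some point executed with $\xi_a\ne0$, and on the first such occasion, $\xi_a$ is at least $2^{-K\poly(k)}$ times the loaded value.
\end{lem}

We call this first execution \emph{decisive}, and we do not follow the program beyond it.

\subsection{The clock}

We introduce a \emph{piston} for each register, on the same side as the register.
For each erase or load instruction, we also introduce a \emph{private} piston on the side opposite to its register.
Thus each instruction has a left and a right piston, and this pair determines the instruction.

A \emph{clock} has variables $z_1,\dots,z_m$, which include the pistons, and rational affine functions $F_i(z)=c_{i0}+\sum_{j=1}^ic_{ij}z_j$.
An \emph{$\epsilon$-run} is a locally Lipschitz curve $z(\sigma)$, defined on an interval starting at $0$, that satisfies the following conditions.
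First, $\|z(0)\|_\infty\le\epsilon$, $\|z\|_\infty\le1+\epsilon$, and $z_a+z_b\le3/2+\epsilon$ for the two pistons $a,b$ of each instruction.
Second, there are functions $\nu_i\ge0$, which vanish unless $i$ is a piston, such that
\begin{equation}\label{eq:run}
 \frac{dz_i}{d\sigma}\ge F_i(z)-\nu_i-\epsilon\ \text{ if }z_i\le1-\epsilon,
 \qquad
 \frac{dz_i}{d\sigma}\le F_i(z)+\epsilon\ \text{ if }z_i\ge-1+\epsilon.
\end{equation}

\begin{lem}\label{lem:clock}
In polynomial time, we can compute a clock and rationals $\gamma,\epsilon\in(0,1/100)$ with the following property.
There are disjoint intervals $I_1<I_2<\cdots$ in $[3/(4\gamma),1/\gamma]$, one for each execution of an instruction, such that every $\epsilon$-run satisfies the following as far as it is defined.
\begin{enumerate}
\itemsep=0pt
\item[(a)] A piston $a$ has $z_a\le1/4$ outside the intervals of its own instructions.
\item[(b)] For each $j$, one of the two pistons of the $j$-th execution has $\int\nu_a\,d\sigma\ge1/5$, where the integral is over $I_j$ with its last unit of time removed.
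\item[(c)] By time $1/\gamma$, some variable passes from below $-1/2$ to above $1/2$ at least $K$ times.
\end{enumerate}
\end{lem}

\subsection{Realizing the clock with small coefficients}\label{sec:link}

We use two integer parameters $h$ and $L$, and put $\delta=3\cdot4^{-L}$.
A quantity is \emph{negligible} if its absolute value is at most
\[
 2^{\poly(k)}\poly(h)\,4^{-h}+2^{\poly(k+h)}\poly(L)\,\delta^{1/6},
\]
where the polynomials depend only on $\mathsf L$ and $c$.
We write $\approx$ for equality up to a negligible quantity.
We choose first $h$ and then $L$ as sufficiently large polynomials in $k$, so that all negligible quantities below are less than $\epsilon/10$.

Let $B=1+\lceil\sum_{i,j}|c_{ij}|\rceil$ and $c_{00}=0$.
For $0\le i\le m$, put $l_i=h(m+1-i)$ and $M_i=\sum_{l=0}^{l_i}4^l$.
Define a symmetric matrix $S$ by
\[
 S_{ij}=-M_ic_{ij}\quad(j<i),\qquad S_{ii}=M_i(B-c_{ii}).
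\]
It is diagonally dominant.
Hence $Y^\top SY$ is a nonnegative combination of the squares of the forms $Y_i$ and $Y_i\pm Y_j$.
We round each coefficient down to an integer and expand it in base four.
This gives a sum of at most $h\poly(k)$ terms $4^e\Lambda(Y)^2$, where each $\Lambda$ is one of these forms.

We now define a vector of coordinates $Z$ and a quadratic form $Z^\top\Theta Z$.
The coordinates $Y_0,\dots,Y_m$ are called \emph{ports}.
The form is the sum of the following squares, and each item introduces its own new coordinates.
\begin{itemize}
\itemsep=0pt
\item \emph{Mass chains.} For each $i$, take $\sum_{l=1}^{l_i}(X_{i,l}-2X_{i,l-1})^2$, where $X_{i,0}=Y_i$.
\item \emph{Springs.} For each term $4^e\Lambda(Y)^2$, take $\sum_{l=1}^{L-e}(2X_l-X_{l-1})^2$, where $X_0=\Lambda(Y)$ and $X_{L-e}=0$.
\item \emph{Followers.} Take $(\bar Y+Y_0)^2$ and $q^2$.
The piston of a register $a$ has two \emph{twin pins} $p_a,p_a'$, and a private piston has a single pin $p_a=p_a'$.
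For each pin $p$ of a piston $a$, take $(p-4Y_a+3Y_0)^2$ if $a$ is left, and $(p+4Y_a-3Y_0)^2$ if $a$ is right.
\end{itemize}
The matrix $\Theta$ is positive semidefinite and has polynomially bounded integer entries.
The vector $\1_q$ and the \emph{twin differences} $\1_{p_a}-\1_{p_a'}$ are eigenvectors with eigenvalue $1$.
Let $n_0\le h\poly(k)$ be the number of springs and followers, and put $\beta=1/(100n_0)$.
We denote the coordinates $X_{0,l_0}$ and $X_{0,l_0-1}$ by $*$ and $r$, respectively.
Let $JY$ be the minimizer of the form among the vectors with ports $Y$, and define $\widehat S$ by $J^\top\Theta J=\delta\widehat S$.
In $JY$, all squares other than those of the springs vanish.

\begin{lem}\label{lem:link}
The following hold.
\begin{enumerate}
\item[(a)] If $Z$ has ports $Y$, then $J^\top\Theta Z=\delta\widehat SY$, $Z^\top\Theta Z\ge\delta Y^\top\widehat SY$, and $|Z-JY|^2\le2^{\poly(k+h)}Z^\top\Theta Z$.
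\item[(b)] If $\|y\|_\infty\le2$, then
\[
 \frac{(J^\top Jy)_i}{M_i}\approx y_i,\quad
 \frac{|Jy|^2}{M_0}\approx y_0^2,\quad
 \frac{(\widehat Sy)_i}{M_i}\approx By_i-\sum_{j=0}^ic_{ij}y_j,\quad
 \frac{y^\top\widehat Sy}{M_0}\approx By_0^2.
\]
\item[(c)] There is $Y^*$ with $1/2\le\sqrt{M_0}Y_0^*\le1$ and $Y_i^*/Y_0^*\approx0$ for $i\ge1$, such that for $0\le\tau\le\delta^{-1/2}$ we have $e^{-\tau\Theta}\1_*=Z^{\rm s}+Z^{\rm f}$ with
\[
 |Z^{\rm f}|\le e^{-\beta\tau},\qquad |Z^{\rm s}-JY^*|\le2^{\poly(k+h)}\sqrt\delta,\qquad|\Theta Z^{\rm s}|\le2^{\poly(k+h)}\delta.
\]
\end{enumerate}
\end{lem}

We will impose the following \emph{constraints}, each of which compares two coordinates:
\begin{itemize}
\itemsep=0pt
\item $\bar Y\le Y_i$ and $Y_i\le Y_0$ for $1\le i\le m$.
\item $p_b'\le p_b$ for each one-way register $b$.
\item For an instruction with left piston $a$ and right piston $b$: $p_a\le p_b$ and $p_a'\le p_b'$ if it is erase, $\mathrm{mix}_+$, or rect; $p_a\le p_b'$ and $p_a'\le p_b$ if it is $\mathrm{mix}_-$; and only $p_a'\le p_b$ if it is load.
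\end{itemize}
They form an acyclic directed graph.
On $JY$, the constraints of an instruction read $Y_a+Y_b\le\frac32Y_0$.

\subsection{The hypergraph}\label{sec:graph}

\paragraph{Core vertices.}
We take four vertices for each coordinate of $Z$.
Applying the orthogonal $4\times4$ Hadamard matrix to each quadruple, we identify a vector on these vertices with a tuple $(Z^0,Z^1,Z^2,Z^3)$.
Constant vectors lie in the summand $Z^0$, and the first vertex of the $i$-th quadruple has value
\[
 P_i=\tfrac12(Z_i^0+Z_i^1+Z_i^2+Z_i^3).
\]
This vertex is \emph{marked} if $i$ occurs in a constraint or $i\in\{r,q\}$.

Let $\bm\chi$ be $1$ on $\bar Y$, $q$, and the left pins, $2$ on $Y_1,\dots,Y_m$, $3$ on $Y_0$ and the right pins, $4$ on $r$, and $0$ elsewhere.
Let $N=20\sum_{i,j}|\Theta_{ij}|$ and
\[
 \bm\alpha=2\,(0,\ \1_*,\ N\bm\chi,\ -N\bm\chi).
\]
As a vector on the vertices, $\bm\alpha$ is integral, sums to zero, and vanishes on the marked vertices.
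We add $|\bm\alpha|^2$ \emph{dummy} vertices.
Let $\bm\alpha'$ be $+1$ on half of them and $-1$ on the others, and let the starting vertex $v$ be a dummy with $\bm\alpha'(v)=1$.
The $n_C$ vertices defined so far form the \emph{core}.

Let $\Phi$ be the reflection that exchanges $\bm\alpha$ and $\bm\alpha'$.
It fixes the constant vectors and the basis vectors of the marked vertices, and
\begin{equation}\label{eq:seed}
 \Phi\1_v=\1_v+(\bm\alpha-\bm\alpha')/|\bm\alpha|^2.
\end{equation}
From now on, for a vector $x$ with core part $x_C$, the symbols $Z^0,\dots,Z^3$ denote the components of $\Phi x_C$.
For a marked vertex, $P_i$ is still its value in $x$.
We write $Z=Z^1$, let $Y$ be the ports of $Z$, and put $\xi_a=P_{p_a}-P_{p_a'}$.

Let $\Gamma$ be the symmetric matrix with eigenvalue $1$ on the twin differences, $1/2$ on $\1_q$, and $\beta$ on the orthogonal complement of these vectors.
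Let $\widehat\Theta$ act as $I\oplus\Theta\oplus\Gamma\oplus I$ on $(Z^0,\dots,Z^3)$, and as the identity on the dummies.

\paragraph{Heavy vertices.}
We add four vertices $u_1,u_2,u_1',u_2'$, so that $n=n_C+4$.
They have \emph{mass} $H=100\lceil n^{c+1}\rceil$, and the core vertices have mass $1$.
For $j=1,2$, put
\[
 A_j=\frac{x(u_j)+x(u_j')}2,\qquad U_j=\frac{x(u_j)-x(u_j')}2,\qquad\kappa_j=P_q-A_j,
\]
and let $U=U_1+U_2$.
We use the mass-weighted norm $\|x\|^2=|x_C|^2+2H\sum_j(A_j^2+U_j^2)$.

\paragraph{Hyperedges.}
In the \emph{base graph}, two vertices are joined with weight $W$ times the product of their masses, with the following exceptions.
The edges $u_1u_2$ and $u_1'u_2'$ have weight $2WH^2$, and there are no edges $u_iu_j'$.
Put $d=2W(n_C+4H)$.
If $\bar x$ is the mass-weighted mean of $x$, the energy of the base graph is
\[
 Q_{\rm base}(x)=\frac d4\|x-\bar x\|^2-2WH^2U^2.
\]
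Summing over all constraints $i\le j$, we define
\[
 \Psi=\frac12\sum\bigl(\rng(P_i,P_j,P_r)^2-(P_r-P_i)^2\bigr)\ge0.
\]
For $j=1,2$, we define the \emph{friction}
\[
 \psi_j=\tfrac12\rng\bigl(x(u_j),x(u_j'),P_q\bigr)^2-\tfrac14\bigl(P_q-x(u_j)\bigr)^2-\tfrac14\bigl(P_q-x(u_j')\bigr)^2.
\]
It equals $|U_j\kappa_j|$ if $|U_j|\le|\kappa_j|$, and $(3U_j^2-\kappa_j^2)/2$ otherwise.
Hence, as a function of $(U_j,\kappa_j)$, it satisfies
\begin{equation}\label{eq:fric}
 \psi_j\ge0,\qquad U_j\,\partial_U\psi_j\ge0,\qquad|\partial_U\psi_j|\le|\kappa_j|+3|U_j|,\qquad|\partial_\kappa\psi_j|\le|U_j|.
\end{equation}
We let $G$ be the hypergraph whose energy is
\begin{equation}\label{eq:Q}
 Q=Q_{\rm base}+\tfrac12x_C^\top(\Phi\widehat\Theta\Phi-I)x_C+Z_q^3(A_1-A_2)-U\xi_o+\Psi+\psi_1+\psi_2.
\end{equation}
Let us check that this defines a hypergraph.
Each range term is a hyperedge of size three and weight one.
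The other terms added to $Q_{\rm base}$ are quadratic forms that are invariant under adding a constant to $x$, so they amount to changes of edge weights.
These changes do not involve edges between heavy vertices, and are bounded by a polynomial that does not depend on $W$.
We take $W$ to be a sufficiently large polynomial in $n$, so that every edge weight is within one percent of its base value.
We add loops so that the degree of each vertex is $d$ times its mass.

All weights are polynomially bounded and have a polynomially bounded common denominator.
Clearing it changes neither $\bm\rho_t$ nor any conductance, so we analyze the rational weights.
As $n$, $H$, and $W$ are polynomial in $k+h+L$, we may assume that $WH^2\delta^{1/3}\le1/4$.

\begin{lem}\label{lem:cuts}
We have $\phi_G\le n^{-c}$ and $\phi_G(\{u_1,u_2\})\le2\phi_G$.
If $U_1=U_2=0$ and $A_1>A_2$, then every sweep set of $x$ has conductance at least $1/10$.
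\end{lem}
\begin{proof}
We have $8WH\le d\le8.02WH$ and $\vol(V)/2\le16.1WH^2$.
There are three types of cuts.
A cut that splits $\{u_1,u_2\}$ or $\{u_1',u_2'\}$ has conductance at least $2/16.1$.
If all heavy vertices are on one side, then each vertex on the other side sends weight at least $3.96WH$ across the cut, so the conductance is at least $0.49$.
The remaining cuts separate $\{u_1,u_2\}$ from $\{u_1',u_2'\}$.
Each core vertex contributes at least $1.98WH$ to such a cut, so its conductance is at least $0.12n_C/H$.
On the other hand, $\phi_G(\{u_1,u_2\})\le0.13n_C/H$.
Finally, if $x(u_1)=x(u_1')>x(u_2)=x(u_2')$, then no sweep set is of the third type.
\end{proof}

\section{Properties of the Solution}\label{sec:prop}

Put $\tau=t/d$, and let a prime on a function denote $d/d\tau$.
The mean $\bar\mu$ of $\bm\mu_t$ is constant in time.
We study
\[
 x(\tau)=\tfrac12d\,|\bm\alpha|^2e^{(d/2-1)\tau}(\bm\mu_t-\bar\mu),
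\]
which has the same sweep sets as $\bm\mu_t$.
By~\eqref{eq:Q} and homogeneity, $x'\in-\partial\cE(x)$ with respect to the norm $\|\cdot\|$, where
\begin{align}
 \cE&=\cE_0+\Psi+\psi_1+\psi_2-U\xi_o-2WH^2U^2,\label{eq:E}\\
 \cE_0&=\tfrac12x_C^\top\Phi\widehat\Theta\Phi x_C+H\sum_j(A_j^2+U_j^2)+Z_q^3(A_1-A_2).\notag
\end{align}
The variables $Z_q^0,\dots,Z_q^3,A_1,A_2$ form the \emph{friction block}, and we denote its norm by $\varphi$.
It is an invariant block of the quadratic form $2\cE_0$, with eigenvalues $1/2$, $1$, and $1\pm H^{-1/2}$.
Regarding $Z$ as an orthogonal component of $x$, we therefore have
\begin{equation}\label{eq:coer}
 2\cE_0\ge Z^\top\Theta Z+\beta\|x-Z\|^2,\qquad \xi_a^2+\kappa_j^2+U_j^2\le C\cE_0.
\end{equation}
With $\Omega=4WH-1$, the heavy vertices obey
\begin{equation}\label{eq:U}
 U_j'=2WHU-U_j+\frac{\xi_o-\partial_U\psi_j}{2H},\qquad
 U'=\Omega U+\frac{2\xi_o-\partial_U\psi_1-\partial_U\psi_2}{2H}.
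\end{equation}
We normalize the ports by $y=\sqrt{M_0}\,Y/\|x\|$.

\subsection{The constraints are rigid}

\begin{lem}\label{lem:rigid}
Suppose that $\cE_0\le3\delta^{1/3}\|x\|^2$ and $P_r\ge\|x\|/10$ on some time interval.
Then, on this interval,
\begin{equation}\label{eq:near}
 \|x-JY\|\le2^{\poly(k+h)}\delta^{1/6}\|x\|.
\end{equation}
Where $\Psi>0$, we have $\Psi'\le-\|x\|^2/\poly(n)$.
Where $\Psi=0$, the following hold.
\begin{enumerate}
\itemsep=0pt
\item[(a)] Each constraint $i\le j$ satisfies $P_i\le P_j$.
It contributes $-\lambda$ to $P_i'$ and $+\lambda$ to $P_j'$, where $\lambda\ge0$, and $\lambda=0$ unless $P_i=P_j$.
\item[(b)] $y_0\approx1$, $(|y_i|-1)^+\approx0$ for all $i$, and $P_r\ge\|x\|/5$.
\end{enumerate}
\end{lem}
\begin{proof}
Inequality~\eqref{eq:near} follows from~\eqref{eq:coer} and Lemma~\ref{lem:link}(a).
As $|JY|^2\ge M_iY_i^2\ge4^hY_i^2$, every $P_i$ that occurs in a constraint has $|P_i|\le\|x\|/20$.
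Hence the term of $\Psi$ for $i\le j$ vanishes exactly when $P_i\le P_j$, and its subgradients there are as in (a).
When $P_i>P_j$, its gradient is
\[
 (P_r-P_i)(\1_i-\1_j)+(P_i-P_j)(\1_r-\1_j).
\]
Let $\bm\iota$ number the constrained vertices $1,2,\dots$ in a topological order, and vanish elsewhere.
Every subgradient of every term has a nonpositive inner product with $\bm\iota$.
For a violated constraint, this inner product is at most $-\|x\|/20$.
So if $\Psi>0$, the subgradient $\bm g$ of $\Psi$ that appears in the equation has $|\bm g|\ge\|x\|/(20n^{3/2})$.
The other terms in the equations of these vertices and of $r$ have norm at most $\poly(n)\sqrt{\cE_0}\le|\bm g|/2$.
The chain rule gives $\Psi'\le-|\bm g|^2/2$.

If $\Psi=0$, then the constraints and~\eqref{eq:near} give $(|y_i|-y_0)^+\approx0$ for $i\ge1$.
They also give $y_0^2\le|Jy|^2/M_0\approx1$.
Lemma~\ref{lem:link}(b) now yields $y_0\approx1$.
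Finally, $P_r/\|x\|\approx2^{l_0-2}/\sqrt{M_0}\ge\sqrt3/8>0.21$.
\end{proof}

\subsection{The initial phase}

Let $\tau_0=10L/\beta$.

\begin{lem}\label{lem:start}
We can choose $\zeta=2^{-\poly(n)}$ so that the following hold whenever $\|\bm s-\bm\pi_v\|_1\le\zeta$.
\begin{enumerate}
\itemsep=0pt
\item[(a)] On $[1/d,\tau_0]$, we have $U_1=U_2=0$ and $A_1>A_2$.
\item[(b)] For $\tau\ge\tau_0$, as long as $U_1=U_2=0$, we have $A_1>A_2$ and $\kappa_1,\kappa_2\ge e^{-\tau/2}$.
\item[(c)] At time $\tau_0$, we have $\Psi=0$, $\|x\|\ge1/3$, $P_r\ge\|x\|/5$, $y_i\approx0$ for $i\ge1$, $R/\delta\approx B$, $|\xi_o|\le e^{-\tau_0}$, and $\varphi\le e^{-0.4\tau_0}$.
\end{enumerate}
\end{lem}
\begin{proof}
First let $\bm s=\bm\pi_v$.
By~\eqref{eq:seed}, $x(0)$ has components $(0,\1_*,N\bm\chi,-N\bm\chi)$, apart from a constant vector and a dummy component.
Let $x^\circ$ be the linear gradient flow of $\cE_0$ from this point.
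Along $x^\circ$, we have $U_j=0$ and $\xi_a=0$ for all $j$ and $a$.
On the marked vertices other than $q$, up to a common additive term,
\[
 2P=e^{-\tau\Theta}\1_*+N(e^{-\beta\tau}-e^{-\tau})\bm\chi.
\]

We claim that $P_i\le P_j\le P_r$ on $[0,\tau_0]$ for every constraint $i\le j$.
A constraint between twins holds with equality.
For each of the other inequalities, let $\Lambda$ be the right-hand coordinate minus the left-hand one.
Then $\Lambda(\bm\chi)\ge1$, $\Lambda(\1_*)=0$, and $\Lambda(JY^*)\ge Y_0^*/2$.
By Lemma~\ref{lem:link}(c), $\Lambda(Z^{\rm s})\ge0$, and hence
\[
 \Lambda(e^{-\tau\Theta}\1_*)\ge-2\min\{\|\Theta\|\tau,\ e^{-\beta\tau}\}.
\]
On the other hand, $e^{-\beta\tau}-e^{-\tau}\ge\frac14\min\{\tau,1\}e^{-\beta\tau}$ and $N\ge20\|\Theta\|\ge20$.
This proves the claim.
Thus the nonnegative functions $\Psi,\psi_1,\psi_2$ vanish along $x^\circ$, and so have zero as a subgradient.
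By uniqueness, $x^\circ$ is the solution on $[0,\tau_0]$.

Solving the friction block gives $Z_q^2=Ne^{-\tau/2}$, $Z_q^3=-Ne^{-\tau}\cosh(\tau/\sqrt H)$, and
\begin{equation}\label{eq:block}
 A_1-A_2=\frac N{\sqrt H}e^{-\tau}\sinh\frac\tau{\sqrt H},\qquad
 \kappa_j\ge\frac N2\bigl(e^{-\tau/2}-e^{-0.9\tau}\bigr).
\end{equation}
On $[\tau_0-1,\tau_0]$, we have $\|x^\circ-Z^{\rm s}\|\le\poly(n)e^{-9L}\le\delta^4$.
If $Y$ denotes the ports of $Z^{\rm s}$, then
\[
 (Z^{\rm s})^\top\Theta Z^{\rm s}=\delta Y^\top\widehat SY+(Z^{\rm s}-JY)^\top\Theta Z^{\rm s},
\]
and the last term is at most $2^{\poly(k+h)}\delta^{3/2}$ in absolute value.
Lemma~\ref{lem:link} and the bound $\varphi\le\poly(n)e^{-\tau/2}$ now give (c) for $x^\circ$.

Next let $\bm s$ be general.
As the heat equation is a contraction, $\|x-x^\circ\|\le\zeta':=\poly(n)e^{d\tau_0}\zeta$ on $[0,\tau_0]$.
As $d\tau_0$ is polynomial, we can choose $\zeta$ so that $\zeta'\le e^{-4\tau_0}$.
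On $[1/(2d),\tau_0]$, both quantities in~\eqref{eq:block} are at least $e^{-\tau_0}/\poly(n)$, whereas $|U_j|,|\xi_o|\le C\zeta'$.
By~\eqref{eq:U}, $|U_j|'\le-\kappa_j/(4H)$ there whenever $U_j\ne0$.
This proves (a).
Similarly, Lemma~\ref{lem:rigid} applies on $[\tau_0-1,\tau_0]$, where $\Psi\le\poly(n)\zeta'$, and hence $\Psi=0$ at time $\tau_0$.
The remaining estimates in (c) are unaffected by an error of size $\zeta'$.

While $U_1=U_2=0$, the friction block evolves linearly by~\eqref{eq:fric}.
For $\tau\ge\tau_0$, the errors in $\kappa_j$ and $A_1-A_2$ are then at most $C\zeta'e^{-(\tau-\tau_0)/2}$ and $C\zeta'e^{-(1-1/\sqrt H)(\tau-\tau_0)}$, respectively.
Comparing with~\eqref{eq:block} gives (b).
\end{proof}

By~\eqref{eq:ray} and Lemma~\ref{lem:start}(c), for all $\tau\ge\tau_0$ we have
\begin{equation}\label{eq:slow}
 \cE\le B\delta\|x\|^2\qquad\text{and}\qquad\|x\|\ge\tfrac13e^{-2B\delta\tau}.
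\end{equation}

\subsection{The clock and the registers}

For $1\le i\le m$, we define
\[
 z_i=\frac{\sqrt{M_0}\,(J^\top Z)_i}{M_i\|x\|},\qquad\sigma=\delta(\tau-\tau_0).
\]

\begin{lem}\label{lem:slow}
If $|U|\le\delta^{1/3}\|x\|$ on an interval starting at $\tau_0$, then $\Psi=0$ and the conclusions of Lemma~\ref{lem:rigid} hold on it.
If moreover $|U|\le\delta^2\|x\|$ on this interval, then $z\approx(y_1,\dots,y_m)$, and $z$ is an $\epsilon$-run with
\[
 \nu_a=\frac{2\sqrt{M_0}\,\bar\lambda_a}{\delta M_a\|x\|}.
\]
Here $\bar\lambda_a$ is the sum of the multipliers $\lambda$ of the instruction constraints on the pins of $a$.
\end{lem}
\begin{proof}
By~\eqref{eq:E} and~\eqref{eq:slow}, $\cE_0\le\cE+|U\xi_o|+2WH^2U^2\le3\delta^{1/3}\|x\|^2$.
As long as $P_r\ge\|x\|/10$, Lemma~\ref{lem:rigid} shows that $\Psi$ cannot leave zero, and hence that $P_r\ge\|x\|/5$.
By continuity, this holds on the whole interval.

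Now assume that $|U|\le\delta^2\|x\|$.
Then $2\cE\ge\delta Y^\top\widehat SY-C\delta^2\|x\|^2$.
Together with Lemma~\ref{lem:link}(b) and the monotonicity of $R$, this gives $R/\delta\approx B$.
Also, $z_i\approx y_i$ by~\eqref{eq:near} and Lemma~\ref{lem:link}(b).
So the constraints and Lemma~\ref{lem:start}(c) give the first group of conditions for an $\epsilon$-run.

A force on a marked vertex acts on the corresponding coordinate of $Z$ with a factor $1/2$.
The columns of $J$ are orthogonal to $\1_q$ and to the twin differences.
Hence the friction, the term $U\xi_o$, and the one-way constraints do not affect $J^\top Z$.
By Lemma~\ref{lem:link}(a),
\[
 \frac{dz_i}{d\sigma}=\frac R\delta z_i-\frac{(\widehat Sy)_i}{M_i}
 +\frac{\sqrt{M_0}}{2\delta M_i\|x\|}\bigl(\lambda_i^--\lambda_i^+-4\bar\lambda_i\bigr),
\]
where $\lambda_i^-$ and $\lambda_i^+$ belong to $\bar Y\le Y_i$ and $Y_i\le Y_0$, and $\bar\lambda_i=0$ if $i$ is not a piston.
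The first two terms add up to $\approx F_i(z)$.
The multiplier $\lambda_i^\pm$ vanishes unless $z_i\approx\pm1$.
This proves~\eqref{eq:run}.
\end{proof}

We now regard the intervals $I_j$ as intervals of the time $\tau$.
They lie in $[\frac34\tau_*,\tau_*]$, where $\tau_*=\tau_0+1/(\gamma\delta)$.
Under the second hypothesis of Lemma~\ref{lem:slow}, Lemma~\ref{lem:clock}(a) shows that the constraints of an instruction are slack outside its own intervals.
If $\bar\lambda$ is the sum of their multipliers, then Lemma~\ref{lem:clock}(b) gives
\begin{equation}\label{eq:impulse}
 \int\frac{\bar\lambda}{\|x\|}\,d\tau\ge\frac1{10\sqrt{M_0}},
\end{equation}
where the integral is over $I_j$ with its last $1/\delta$ units of time removed.

\begin{lem}\label{lem:exec}
For $\tau\ge\tau_0$, as long as $U_1=U_2=0$, the numbers $\hat\xi_a=e^\tau\xi_a$ execute the program exactly.
That is, they are constant outside the intervals $I_j$, and during $I_j$ they move monotonically to the result of the $j$-th execution.
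The loaded value is at least $e^{0.73\tau_*}$.
\end{lem}
\begin{proof}
The twin differences have eigenvalue $1$ in all four summands of $\widehat\Theta$.
Hence $\hat\xi_a$ changes only through constraints.
A one-way constraint acts only where its register is zero, and there the derivative of the register vanishes almost everywhere.
So only the registers of the current instruction can change.
During the load, $\hat\xi_a'=e^\tau\bar\lambda$, and the stated bound follows from~\eqref{eq:slow} and~\eqref{eq:impulse}.

Consider another instruction, with left piston $a$ and right piston $b$.
For $\mathrm{mix}_-$, replace $\xi_b$ by $-\xi_b$ in what follows.
Let $\lambda_1,\lambda_2$ be the multipliers of its two constraints, and put $\Delta=\xi_a-\xi_b$.
We have
\[
 \hat\xi_a'=-e^\tau(\lambda_1-\lambda_2),\qquad\hat\xi_b'=e^\tau(\lambda_1-\lambda_2),
\]
with two exceptions.
A private piston has $\xi=0$ identically.
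Also, where a one-way register $b$ is zero, we have $\hat\xi_b'=0$ and $\lambda_1\le\lambda_2$.

The number $\Delta$ is the slack of the second constraint minus that of the first.
Hence $\lambda_2=0$ when $\Delta>0$, and $\lambda_1=0$ when $\Delta<0$.
Thus $|\Delta|'\le-|\Delta|-\bar\lambda$ whenever $\Delta\ne0$.
As $R<1$, this gives $(|\Delta|/\|x\|)'\le-\bar\lambda/\|x\|$.
By~\eqref{eq:coer}, $|\Delta|/\|x\|\le C\delta^{1/6}<1/(10\sqrt{M_0})$.
So~\eqref{eq:impulse} forces $\Delta$ to reach zero.
It then stays zero for the rest of $I_j$, and $\hat\xi_a$ and $\hat\xi_b$ stay constant.

This proves the claim for erase.
For mix, the sum $\hat\xi_a+\hat\xi_b$ is conserved, which gives the claim.
For rect with $\xi_a\ge0$, we have $\lambda_1\ge\lambda_2$ throughout, so the sum is again conserved.
For rect with $\xi_a<0$, we have $\lambda_1\le\lambda_2$, so $\xi_b$ stays zero and $\xi_a$ ends at zero.
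\end{proof}

\subsection{Emergence of the sparse cut}

\begin{lem}\label{lem:escape}
If $|U|\ge\delta^{1/3}\|x\|$ at some time $\tau_2\ge\tau_0$, then $\{u_1,u_2\}$ is a threshold set of $x(\tau)$ for all sufficiently large $\tau$.
\end{lem}
\begin{proof}
By~\eqref{eq:ray} and~\eqref{eq:slow}, $\cE\le U(\tau_2)^2$ from time $\tau_2$ on.
As long as $|U|\ge|U(\tau_2)|/2$, equations~\eqref{eq:E} and~\eqref{eq:coer} give
\[
 \cE_0\le4U^2+C|U|\sqrt{\cE_0}+2WH^2U^2,
\]
and hence $\cE_0\le CWH^2U^2$.
By~\eqref{eq:fric}, \eqref{eq:coer}, and~\eqref{eq:U}, we get $|U'-\Omega U|\le C\sqrt W|U|\le\Omega|U|/2$.
Therefore $|U|'\ge\Omega|U|/2$ for all $\tau\ge\tau_2$.

Write $x=\frac U2(\1_{u_1}+\1_{u_2}-\1_{u_1'}-\1_{u_2'})+x^\perp$.
The last term of~\eqref{eq:E} does not act on $x^\perp$.
Hence $\|x^\perp\|'\le C_1(\|x^\perp\|+|U|)$, where $C_1=\poly(n)$ does not depend on $W$.
As $W$ is large, $\Omega\ge100C_1$.
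It follows that $\|x^\perp\|\le|U|/10$ for all large $\tau$, which implies the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The properties of $G$ were verified in Section~\ref{sec:graph}.
Let $\tau_1$ be the beginning of the interval of the decisive execution, with $\tau_1=\infty$ if $\omega\notin\mathsf L$.

We first show that $U_1=U_2=0$ on $[\tau_0,\tau_1)$.
Suppose that this holds up to a time $\tau<\tau_1$.
By Lemmas~\ref{lem:program} and~\ref{lem:exec}, $|\hat\xi_o|$ has not increased since $\tau_0$.
By Lemma~\ref{lem:start}, $|\xi_o|\le e^{-\tau}<\kappa_j$ at time $\tau$.
For a short time afterwards, \eqref{eq:U} then gives $|U_j|'<0$ wherever $U_j\ne0$.
Hence $U_1$ and $U_2$ remain zero, as required.

By Lemmas~\ref{lem:cuts} and~\ref{lem:start}, every sweep set has conductance at least $1/10$ for $1\le t<d\tau_1$.
Note that $d\tau_1\ge3/(4\gamma\delta)>2^k$.
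This proves the first assertions of (i) and (ii).
If $\omega\notin\mathsf L$, the $\epsilon$-run is defined for all times.
By~\eqref{eq:near}, $2\sqrt{M_0}(P_{Y_i}-x(u_1))/\|x\|\approx z_i$, so Lemma~\ref{lem:clock}(c) completes the proof of (i).

Now let $\omega\in\mathsf L$.
By Lemmas~\ref{lem:cuts} and~\ref{lem:escape}, it suffices to refute the assumption that
\begin{equation}\label{eq:calm}
 |U|\le\delta^{1/3}\|x\|\qquad\text{for all }\tau\ge\tau_0.
\end{equation}
Under this assumption, $R\ge-1$ by~\eqref{eq:E}, so $|U|=O(e^\tau)$.
Moreover, $\xi_o\ge0$ for all $\tau\ge\tau_0$ by Lemma~\ref{lem:slow}, because $o$ is one-way.
Where $U_j<0$, equations~\eqref{eq:fric} and~\eqref{eq:U} give $U_j'\ge2WHU$.
Applying Gronwall's inequality to $(-U_1)^++(-U_2)^+$, we obtain $U_1,U_2\ge0$.
Consequently,
\begin{equation}\label{eq:final}
 \varphi'\le-\frac\varphi2+CU,\qquad U'\ge(\Omega-C)U+\frac{\xi_o-C\varphi}H.
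\end{equation}
If $U>\varphi/\sqrt\Omega$ held at some time, then by~\eqref{eq:final} it would hold forever, and $U$ would grow at rate at least $\Omega/2$.
This is impossible.
Hence $U\le\varphi/\sqrt\Omega$ and $\varphi'\le-0.4\varphi$.
By Lemma~\ref{lem:start}(c),
\begin{equation}\label{eq:tiny}
 0\le U\le\varphi\le e^{-0.4\tau}\qquad(\tau\ge\tau_0).
\end{equation}
In view of~\eqref{eq:slow}, $U\le\delta^2\|x\|$.
Therefore the clock keeps running, and~\eqref{eq:impulse} holds for the decisive execution $\mathrm{rect}(a,o)$.

By Lemmas~\ref{lem:program} and~\ref{lem:exec}, and because $L$ is large, at time $\tau_1$ we have
\[
 \hat\xi_a\ge2^{-K\poly(k)}e^{0.73\tau_*}\ge2e^{0.7\tau_*}.
\]
During this execution, the term $U\xi_o$ and the one-way constraint can only increase $\xi_o$.
So $\hat\xi_a+\hat\xi_o$ does not decrease.
The argument of Lemma~\ref{lem:exec} shows that $\xi_a-\xi_o$ becomes nonpositive and stays so.
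Throughout the last unit of time of the interval, we thus have $\xi_o\ge e^{0.7\tau_*-\tau}\ge e^{-0.3\tau}$.
By~\eqref{eq:final} and~\eqref{eq:tiny}, $U'\ge e^{-0.3\tau}/(2H)$ during this time.
As $\tau\ge\frac34\tau_*$, this contradicts~\eqref{eq:tiny}.
Hence~\eqref{eq:calm} is false, and (ii) follows. \qed

\appendix

\section{Proofs of Section~\ref{sec:con}}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:program}}

Take a deterministic machine with two binary stacks that writes $\omega$ from its finite control and then decides whether $\omega\in\mathsf L$ within $K=2^{\poly(k)}$ steps.
Its halting states are absorbing.
We encode the state in bits, with the initial state encoded by zeros.
Following~\cite{SS}, we encode a stack $b_1b_2\cdots$ by $y=\sum_j(2b_j+1)4^{-j}\in[0,1)$.

Put $\mathrm{sat}(y)=y^+-(y-1)^+$.
Then $\mathrm{sat}(4y)$ indicates whether the stack is nonempty, and $\mathrm{sat}(4y-2)$ is its top bit.
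Pushing and popping a bit $b$ give $(y+2b+1)/4$ and $4y-2b-1$, respectively.
The product of a bit $b$ and a number $y\in[0,1]$ is $(y+b-1)^+$.
This provides Boolean operations, and selection among candidate stacks after applying $\mathrm{sat}$ to them.
We keep the constant $1$ as an additional state variable.
Then one step of the machine is computed by a polynomial-size circuit with gates $y\pm y'$, $y/2$, and $y^+$, which commutes with positive scaling.
Initially, only the constant is nonzero, and it is supplied by the load instruction.

The body evaluates this circuit, keeping each value multiplied by a known power of two.
We call a register fresh if it has not yet been used in the body and is neither a state register nor $o$; it holds zero.
Mixing with a fresh register halves a value and copies it to the other side.
Thus we can copy any value to either side, and halve any copy as often as we wish.
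For a gate $y\pm y'$, we place copies on opposite sides, halve until their scales agree, and apply $\mathrm{mix}_\pm$.
For $y^+$, we apply rect to a left copy and a fresh one-way register, and continue with the left register.
For $y/2$, we make a copy and change its recorded scale.
Each gate enlarges the range of the exponents in use by $O(1)$, so the number of instructions is polynomial.

At the end of the body, we apply $\mathrm{rect}(a,o)$ to a copy $a$ of the bit that indicates acceptance.
We then erase the state registers, and copy the new state into them at a common scale, which is at least $2^{-\poly(k)}$ times the previous one.
Finally, we erase all other registers except $o$.
Using new copies for every operation ensures that no pair occurs twice. \qed

\subsection{Proof of Lemma~\ref{lem:clock}}

Suppose that the program has $n_1$ initial instructions and $n_2$ instructions in its body.
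Put $g_1(\sigma)=\min\{\gamma\sigma,1\}$ and $\theta=(n_1+Kn_2+1)(4g_1-3)$, and let $I_j=\{\sigma\mid|\theta-j|\le0.4\}$.

The executions of one instruction of the body have indices $j+ln_2$ for $0\le l<K$.
The distance from $\theta$ to this set is $|\theta_{\log_2K}|$, where
\[
 \theta_0=\theta-j-\frac{(K-1)n_2}2,\qquad\theta_{l+1}=|\theta_l|-2^{-l-2}Kn_2.
\]
For a piston $a$, let $\mathrm{dist}_a$ be the distance from $\theta$ to the set of indices of all executions that use $a$.
Its \emph{signal} is $\clip(2-10\,\mathrm{dist}_a)$.
The signal equals $1$ if $\mathrm{dist}_a\le0.1$, and $-1$ if $\mathrm{dist}_a\ge0.3$.

Absolute values and minima can be expressed by positive parts, and $y^+=M(\clip(y/M-1)+1)$ for $|y|\le M$.
Hence all signals are computed by a polynomial number of gates $g_i=\clip(f_i(g_1,\dots,g_{i-1}))$, where each $f_i$ is affine with coefficients of polynomial bit length.
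These coefficients do not depend on $\gamma$.
Let $B_0\ge2$ bound the sum of their absolute values.
The clock consists of the ramp $z_1$, the gates, and the pistons, in this order, with
\[
 F_1=\gamma,\qquad F_i=f_i(z)-z_i\ \text{ for a gate }i,\qquad F_a=z_{i(a)}+2(z_1-1)\ \text{ for a piston }a.
\]
Here $i(a)$ is the gate that computes the signal of $a$.
We set $\epsilon=\gamma^2$.

By~\eqref{eq:run}, $|z_1-g_1|\le e_1:=2\gamma$ at all times.
Suppose that the variables before gate $i$ have error at most $e_{i-1}$ from some time on.
Put $e=B_0e_{i-1}+\gamma B_0^i+\epsilon$, and note that $g_i$ is $\gamma B_0^i$-Lipschitz in $\sigma$.
If $z_i-g_i>e$, then $z_i>-1+\epsilon$ and $g_i<1$, so that $g_i\ge f_i(g)$.
Then~\eqref{eq:run} gives
\[
 \frac d{d\sigma}(z_i-g_i)\le-(z_i-g_i-e).
\]
The case $z_i-g_i<-e$ is symmetric.
So after a further time $\log(3/\gamma)$, the error of gate $i$ is at most $e_i:=e+\gamma$.
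We choose $\gamma=2^{-\poly(k)}$ so that all $e_i$ are at most $1/100$, $\gamma m\log(3/\gamma)\le1/10$, and $\theta$ needs at least ten units of time to increase by $0.1$.

Before time $m\log(3/\gamma)$, we have $z_1\le0.11$, so every piston has $F_a\le-1/2$ whatever the values of the gates.
Afterwards, $F_a\le-0.9$ when $\mathrm{dist}_a\ge0.3$.
Hence a piston stays below $1/4$ until $\mathrm{dist}_a<0.3$, and returns below $1/4$ before $\mathrm{dist}_a$ reaches $0.4$.
This proves (a).

On the interval $|\theta-j|\le0.1$, which has length at least $20$, both pistons of the $j$-th execution satisfy $dz_a/d\sigma\ge0.4-\nu_a$ whenever $z_a\le1-\epsilon$.
At its end, one of them has $z_a\le0.76$.
We integrate from the last time in this interval at which that piston had $z_a\ge1-\epsilon$, or from the beginning if there is no such time.
This gives (b).
Finally, (c) holds for the signal of any piston that is used in the body. \qed

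\subsection{Proof of Lemma~\ref{lem:link}}

Consider a spring of length $l=L-e$ attached to $\Lambda=\Lambda(Y)$.
Let $X$ be the vector of its new coordinates, and let $\eta_j=2X_j-X_{j-1}$ be its residuals.
The only restriction on the residuals is $\sum_{j=1}^l2^{j-1}\eta_j=-\Lambda$.
Hence the minimum of $|\eta|^2$ is
\[
 \frac{3\Lambda^2}{4^l-1}=\frac{\delta\,4^e\Lambda^2}{1-4^{e-L}}.
\]
For large $L$, it follows that the entries of $\widehat S-S$ are $O(m)$.
The triangle inequality gives $2|X|\le|\eta|+|X|+|\Lambda|$, that is,
\begin{equation}\label{eq:spring}
 |X|\le|\eta|+|\Lambda|.
\end{equation}

(a) By minimality, $\Theta JY$ is supported on the ports, where $Z-JY$ vanishes.
This gives the first assertion and the identity
\[
 Z^\top\Theta Z=\delta Y^\top\widehat SY+(Z-JY)^\top\Theta(Z-JY).
\]
Consider a vector whose ports vanish.
The coordinates of a spring are bounded by its residuals by~\eqref{eq:spring}, and a follower equals its residual.
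The coordinates of a mass chain are bounded by $2^{O(l_0)}$ times the norm of its residuals.
This proves the remaining assertions.

(b) In $JY$, we have $X_{i,l}=2^lY_i$, each spring has norm at most $2|\Lambda(Y)|$, and each follower has absolute value at most $5|Y|$.
So the entries of $J^\top J-\mathrm{diag}(M_i)$ are $O(n_0)$.
The four estimates follow from the definition of $S$, because $M_i\ge4^h$ and $M_j\le4^{-h}M_i$ for $j>i$.

(c) Suppose that $X_{i,l_i}=0$ for all $i$.
Then the triangle inequality bounds the norm of each mass chain, including its port, by the norm of its residuals.
With~\eqref{eq:spring}, we obtain $|Z|^2\le100n_0Z^\top\Theta Z$.
Thus $\Theta$ has at most $m+1$ eigenvalues below $\beta$.
On the range of $J$, which has dimension $m+1$, the Rayleigh quotient is at most $\delta\|\widehat S\|$.
Hence there are exactly $m+1$ such eigenvalues, and all of them are at most $\delta\|\widehat S\|$.

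Let $\Pi$ be the corresponding spectral projection.
Every unit vector in the range of $J$ is within distance $(\delta\|\widehat S\|/\beta)^{1/2}$ of the range of $\Pi$.
As the dimensions agree, $\Pi$ is within the same distance of the orthogonal projection onto the range of $J$.
Let $JY^*$ be the latter projection of $\1_*$, and let $Z^{\rm s}=e^{-\tau\Theta}\Pi\1_*$.
The three displayed estimates follow.

Finally, $J^\top JY^*=J^\top\1_*=(2^{l_0},0,\dots,0)$.
Applying the first estimate in (b) to $Y^*/\|Y^*\|_\infty$, we get $Y_i^*/Y_0^*\approx0$ for $i\ge1$, and $\sqrt{M_0}Y_0^*\approx2^{l_0}/\sqrt{M_0}\approx\sqrt3/2$. \qed

\begin{thebibliography}{99}

\bibitem{ACDOT}
Konstantinos Ameranis, Antares Chen, Adela DePavia, Lorenzo Orecchia, and Erasmo Tani.
Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians.
\emph{arXiv:2307.11042}, 2023.

\bibitem{Brezis}
Ha\"im Brezis.
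\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}.
North-Holland, 1973.

\bibitem{BB}
Leon Bungert and Martin Burger.
Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type.
\emph{Journal of Evolution Equations}, 20, 2020.

\bibitem{CLTZ}
T-H.~Hubert Chan, Anand Louis, Zhihao~Gavin Tang, and Chenzi Zhang.
Spectral properties of hypergraph Laplacian and approximation algorithms.
\emph{Journal of the ACM}, 65(3), 2018.

\bibitem{CTWZ}
T-H.~Hubert Chan, Zhihao~Gavin Tang, Xiaowei Wu, and Chenzi Zhang.
Diffusion operator and spectral analysis for directed hypergraph Laplacian.
\emph{arXiv:1711.01560}, 2017.

\bibitem{FGHS}
John Fearnley, Paul~W. Goldberg, Alexandros Hollender, and Rahul Savani.
The complexity of computing KKT solutions of quadratic programs.
In \emph{STOC}, 2024.

\bibitem{FS}
John Fearnley and Rahul Savani.
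The complexity of the simplex method.
In \emph{STOC}, 2015.

\bibitem{IMTY}
Masahiro Ikeda, Atsushi Miyauchi, Yuuki Takai, and Yuichi Yoshida.
Finding Cheeger cuts in hypergraphs via heat equation.
\emph{arXiv:1809.04396}, 2018.

\bibitem{LTW}
Lap~Chi Lau, Kam~Chuen Tung, and Robert Wang.
Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues.
In \emph{STOC}, 2023.

\bibitem{Louis}
Anand Louis.
Hypergraph Markov operators, eigenvalues and approximation algorithms.
In \emph{STOC}, 2015.

\bibitem{SS}
Hava~T. Siegelmann and Eduardo~D. Sontag.
On the computational power of neural nets.
\emph{Journal of Computer and System Sciences}, 50(1):132--150, 1995.

\bibitem{SO}
Ji\v{r}\'i \v{S}\'ima and Pekka Orponen.
Continuous-time symmetric Hopfield nets are computationally universal.
\emph{Neural Computation}, 15(3):693--733, 2003.

\bibitem{Telgarsky}
Matus Telgarsky.
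Benefits of depth in neural networks.
In \emph{COLT}, 2016.

\bibitem{Yoshida19}
Yuichi Yoshida.
Cheeger inequalities for submodular transformations.
In \emph{SODA}, 2019.

\bibitem{Yoshida26}
Yuichi Yoshida.
Solving hypergraph Laplacian systems in almost-linear time.
\emph{arXiv:2604.27651}, 2026.

\end{thebibliography}
\end{document}
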